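# Learning coefficients of deep ReLU networks: decay and saturation with depth

Claude

*Autonomous unpublished manuscript*

**Abstract** :

The learning coefficient of a deep linear network decreases with the number of layers and then becomes constant. We prove a counterpart for fully connected ReLU networks and targets that are constant on no open set.

At every true parameter, of any depth and width, the coefficient is at least one fifth of the number of hidden units that change sign on the input domain. We deduce that all sufficiently large networks have exactly the same coefficient $\lambda_\infty$, and that width $O(\lambda_\infty)$ and depth $O(\lambda_\infty^3)$ suffice. We also find the rate of decrease. For almost all such targets given by $b$-bit values at the $k$ points of a grid of mesh $2^{-b}$, the coefficient with $L$ hidden layers has order $\sqrt{k/L}$ from constant depth to depth nearly $k^{1/3}$, and its limit has order $(kb)^{1/3}$. The results on learning coefficients extend to the Softmax function.

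## 1 Introduction

In a singular model, the learning coefficient $\lambda$ plays the role that half the number of parameters plays in a regular model. Aoyagi computed it for deep linear networks and found that adding layers lowers it [2]. In [1] she proposed that ReLU networks behave in the same way, and that this helps to explain the efficiency of deep learning. Her argument removes the units that are never active, and segments the input space into regions on which the network is linear.

The difficulty is that the regions move with the parameter. Many units, in many layers, may also switch at the same place, cancel one another, or vanish on open sets. We control all these cases by following a path through the input domain and recording where each unit first switches.

Let $\lambda_L(f)$ be the infimum of the learning coefficients of a target $f$ over networks with $L$ hidden layers, and let $\lambda_\infty(f)=\inf_L\lambda_L(f)$. For targets that are constant on no open set, we prove the following.

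1. **Every switching unit has a cost** (Theorem 1). If $S$ hidden units change sign on the input domain at a true parameter, then the coefficient there exceeds $S/5$. There is no genericity assumption. The constant $1/5$ cannot be replaced by a number above $1/3$.
2. **The decrease stops** (Theorem 2). Every network of width at least $C\lambda_\infty$ and depth at least $C\lambda_\infty^3$ has coefficient exactly $\lambda_\infty$. Here $C$ depends only on the input and output dimensions.
3. **The posterior uses few nonlinear units** (Theorem 3). Asymptotically, the number of switching units has a bound independent of the size of the network.
4. **The rate of decrease is $L^{-1/2}$** (Theorems 4 and 5). For a target with $b$-bit values on a grid of mesh $2^{-b}$, $\lambda_\infty$ is comparable to the least number of ReLU units that compute it, up to a term $O(b^2)$. For almost all such targets, $\lambda_L$ decays like $L^{-1/2}$, down to the cube root of the total number of bits.

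## 2 Bayesian learning theory

Let $X\subset\mathbf R^N$ be bounded, open and convex. Let $q$ be a probability density on $X$ that is bounded below by a positive constant. A ReLU network with $L$ hidden layers and parameter $w=(A,B)$ is given by
$$z^{(1)}=A^{(1)}x+B^{(1)},\qquad z^{(s+1)}=A^{(s+1)}z^{(s)}_++B^{(s+1)},\qquad f_w(x)=z^{(L+1)}\in\mathbf R^M .$$
Layers are numbered from the input, and $z_i$ denotes the preactivation of a hidden unit $i$.

A *target* is a function $f:X\to\mathbf R^M$ computed by some such network. Unless stated otherwise, we assume that $f$ is **nowhere flat**, that is, constant on no nonempty open subset of $X$. Let $r\ge1$ be the largest rank of its Jacobian on an open set where it is affine.

The samples $(x_i,y_i)$, $1\le i\le n$, are independent, with $x_i\sim q$ and $y_i-f(x_i)$ standard Gaussian given $x_i$. The model $p(y|x,w)$ is the Gaussian density with mean $f_w(x)$ and identity covariance. For a prior density $\varphi$, the posterior is proportional to $\varphi(w)\prod_ip(y_i|x_i,w)$. The average error function is
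$$K(w)=\frac12\int_X|f_w(x)-f(x)|^2q(x)\,dx ,$$
and its zeros are the *true parameters*. In analytic models, the log canonical threshold of $K$ is the coefficient of $\log n$ in the free energy [17]. For ReLU networks $K$ need not be analytic [18], but the threshold is still defined.

For deep linear networks the exact values are in [1, 2], and their geometry is studied in [12]. For deep ReLU networks, Nagayasu and Watanabe [10] bounded the coefficient above by half the number of parameters of the data-generating network; see also [16]. They make redundant units inactive or linear, a device that we reuse in Lemma 1. Our results are a converse: a small coefficient forces all but a few units to be inactive or linear.

Serra, Kumar and Ramalingam [13] use such units for lossless compression. Urdshals et al. [14] relate local learning coefficients to code lengths and, experimentally, to compressibility. Hanin and Rolnick [8] integrate over biases to control activation boundaries in random networks, and our volume estimate starts from the same idea.

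## 3 Log canonical threshold

A *mixed network* is a fully connected network in which each hidden unit is declared to be either a ReLU unit or a linear unit.

**Definition 1.** For a true parameter $w^*$ of a mixed network $\mathcal N$, let
$$\lambda(w^*)=\sup\{c\ge0: K^{-c}\text{ is integrable near }w^*\}.$$
Let $\lambda(\mathcal N)$ be the infimum of $\lambda(w^*)$ over all true parameters, with no bound on their size. It is $\infty$ if there are none. Let $\lambda_L(f)$ be the infimum of $\lambda(\mathcal N)$ over ReLU networks with $L$ hidden layers, and let $\lambda_\infty(f)=\inf_L\lambda_L(f)$.

Integration over level sets shows that $\lambda(w^*)$ is the supremum of those $c$ for which $\mathrm{Vol}\{w\in U:K\le\varepsilon^2\}=O(\varepsilon^{2c})$ on some neighborhood $U$. It is unchanged when $K$ is composed with a smooth submersion. Put
$$V_{\mathcal N}(R,\varepsilon)=\mathrm{Vol}\{|w|\le R:K(w)\le\varepsilon^2\}.$$
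By compactness,
$$\lambda(\mathcal N)=\sup\{c:V_{\mathcal N}(R,\varepsilon)=O(\varepsilon^{2c})\text{ for every }R\}.\tag{1}$$

Multiplicative constants in volume estimates may depend on the network, the target, the input law and the radius $R$, but never on $\varepsilon$. The symbol $R'$ denotes a larger radius, also independent of $\varepsilon$.

## 4 Multiple-layered networks with linear and ReLU units

We give three operations that do not increase the learning coefficient.

**Lemma 1.** *Let $\mathcal N$ be a mixed network with at most $L$ hidden layers, each of width at most $H$, where $H\ge N$. Every ReLU network with $L$ hidden layers of width at least $H$ has coefficient at most $\lambda(\mathcal N)$. In particular, $\lambda_L(f)$ is nonincreasing in $L$.*

(Proof)

Start from a true parameter of $\mathcal N$. Insert the missing layers after the input, as linear layers of width $N$ with identity weights. Add a large constant to the bias of each linear unit, and cancel its effect in the biases of the next layer. These units are now positive on $\overline X$, so they can be replaced by ReLU units. Give each spare unit zero weights and bias $-1$.

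Near the resulting parameter, the new $K$ is the old $K$ composed with a submersion.

(Q.E.D.)

**Lemma 2.** *Suppose that a hidden layer has $H$ linear units, and the preceding layer has $H'<H$ units in all. Keeping only $H'$ of these linear units does not increase the coefficient.*

(Proof)

Let $A$ be the $H\times H'$ matrix of their incoming weights. The Jacobian of the polar decomposition [9, Chapter 2] gives, for $F\ge0$,
$$\int F(A)\,dA=C\int_{O(H)}\int_{\mathbf R^{H'\times H'}}F\left(Q\binom Y0\right)|\det Y|^{H-H'}\,dY\,dQ .$$
For fixed $Q$, rotate the biases and outgoing weights of these units to remove $Q$. The last $H-H'$ units are then constant, and a translation of the next biases absorbs them. Since $|\det Y|$ is bounded on bounded sets, the smaller network $\mathcal N'$ satisfies $V_{\mathcal N}(R,\varepsilon)\le CV_{\mathcal N'}(R',\varepsilon)$. Apply (1).

(Q.E.D.)

The next lemma assumes nothing about the rest of the network.

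**Lemma 3.** *Suppose that $\ell+1$ consecutive hidden layers each consist of exactly $H$ linear units, where $\ell>H$. Reducing $\ell$ to $H$ does not increase the coefficient.*

(Proof)

Let $Y_1,\dots,Y_\ell$ be the square matrices between these layers, and put $Y=Y_\ell\cdots Y_1$. A translation of the bias of the following layer absorbs the biases of all $\ell+1$ layers. Set the latter to zero. Let $\Phi(Y,R)$ be the volume of the set of remaining parameters that have norm at most $R$ and give $K\le\varepsilon^2$.

Up to constants and changes of radius, $V_{\mathcal N}$ is the integral of $\Phi(Y,R)$ over bounded $Y_1,\dots,Y_\ell$. If $P^{\pm1}$ and $Q^{\pm1}$ are bounded, we can absorb them into the two adjacent weight matrices. Hence
$$\Phi(Y,R)\le C\,\Phi(PYQ,R').\tag{2}$$
For singular values $\mu_1\ge\dots\ge\mu_H$, define $\omega(Y)=\prod_i\mu_i^{H-i+1}$. We need two facts.

*(a) For $0<\theta<1$ and every $\ell$, the function $\omega(Y_\ell\cdots Y_1)^{-\theta}$ is locally integrable.*

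It suffices to take independent standard Gaussian matrices. As in [11], write successively $Y_jQ_{j-1}=Q_jT_j$, where $Q_0=I$, $Q_j$ is orthogonal, and $T_j$ is upper triangular with positive diagonal. The entries $(T_j)_{ii}$ are independent $\chi$ variables with $H-i+1$ degrees of freedom. The product $\mu_1\cdots\mu_u$ is at least the leading $u\times u$ minor of $T_\ell\cdots T_1$. Therefore
$$\omega(Y)\ge\prod_{j,i}(T_j)_{ii}^{H-i+1}.$$
Since $E[\chi_d^{-\theta d}]<\infty$, (a) follows.

*(b) Let $\Sigma=\mathrm{diag}(\mu_1,\dots,\mu_H)$ be positive and bounded. There is a uniformly bounded set of $H$-tuples, of volume at least $c\,\omega(\Sigma)$, whose products have the form $P\Sigma Q$ with $P^{\pm1},Q^{\pm1}$ uniformly bounded.*

Put $\Sigma_i=\mathrm{diag}(1,\dots,1,\mu_{i+1},\dots,\mu_H)$. For $i=H,\dots,1$, suppose that the product so far is $P\Sigma_iQ$. Choose the next factor to be $UDTP^{-1}$, where

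- $U$ is near the identity;
- $D$ multiplies the $i$th coordinate by $\mu_i$;
- $T=I+ve_i^t$, with $v\in\mathrm{span}(e_1,\dots,e_{i-1})$ and $|v|\le1$.

As $T$ commutes with $\Sigma_i$, the new product is $U\Sigma_{i-1}TQ$. The columns of $UDT$ are $Ue_j$ for $j\ne i$, and $Uv+\mu_iUe_i$. Given the other columns, this last vector fills a $c\mu_i$-neighborhood of an $(i-1)$-dimensional disc of fixed size. The possible factors thus have volume at least $c\mu_i^{H-i+1}$. This proves (b).

Now suppose that the shortened network has $V(R,\varepsilon)=O(\varepsilon^{\kappa})$ for every $R$. By (b), (2) and the singular value decomposition, $\omega(Y)\Phi(Y,R)\le C\varepsilon^\kappa$ for bounded $Y$. Since $\Phi$ is also bounded,
$$\Phi(Y,R)\le C\varepsilon^{\theta\kappa}\omega(Y)^{-\theta}.$$
By (a), $V_{\mathcal N}(R,\varepsilon)=O(\varepsilon^{\theta\kappa})$. Let $\theta\to1$ and apply (1).

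(Q.E.D.)

## 5 Multiple-layered networks with ReLU units

**Definition 2.** A hidden unit $i$ *switches* at $w$ if $\inf_Xz_i<0<\sup_Xz_i$. It switches *with margin* $\eta$ if $\inf_Xz_i\le-\eta$ and $\sup_Xz_i\ge\eta$. Let $S(w)$ and $S_\eta(w)$ be the numbers of such units. Put
$$d_0=M+r(M+N-r).$$

The following volume estimate is the basis of the paper.

**Lemma 4.** *There is a constant $a\ge1$, depending only on $N$ and $M$, with the following property. For every ReLU network, every $R$ and every integer $m\ge0$, there is a $C$ such that*
$$\mathrm{Vol}\{|w|\le R:K(w)\le\varepsilon^2,\ S_\eta(w)\ge m\}\le C\eta^{-a(m+1)}\,\varepsilon^{d_0+2m/5}\,|\log\varepsilon|^m$$
*for all $0<\varepsilon,\eta<1/2$.*

(Proof)

Write $u\preceq v$ for $u\le C\eta^{-a}v$, where $a$ depends only on $N,M$ and $C$ is independent of $\varepsilon,\eta$. Both constants may change from line to line. The final bound is a product of $O(m+d_0)$ such estimates.

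Put $\delta=\varepsilon^{2/5}$. For any fixed $c>0$ and $a'=a'(N,M)$, we may assume that $\delta\le c\eta^{a'}$, since otherwise the assertion is trivial for large $a$.

Fix a set $\mathcal S$ of $m$ hidden units. It suffices to bound the volume of the set $E$ of parameters with $|w|\le R$ and $K\le\varepsilon^2$ at which all these units switch with margin $\eta$.

*Step 1: patterns.*

A *pattern* $\sigma$ assigns $0$ or $1$ to each hidden unit. The pattern of $w$ at $x$ has $\sigma_i=1$ exactly when $z_i(x)>0$. The set of $x$ with a given pattern is convex.

Replacing the ReLU functions of layer $s$ by the diagonal matrix $\sigma^{(s)}$ gives affine functions $z_i^\sigma(x)$ and $f^\sigma(x)=J^\sigma x+p^\sigma_{\rm out}$. Their linear parts depend only on $A$. Let $p^\sigma$ be the vector of all their constant terms. For a unit $i$ in layer $s$, let $a_i$ be its outgoing column in $A^{(s+1)}$, and put
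$$D_i^\sigma=A^{(L+1)}\sigma^{(L)}\cdots A^{(s+2)}\sigma^{(s+1)},\qquad\beta_i^\sigma=D_i^\sigma a_i ,$$
with $D_i^\sigma=I$ if $s=L$. Since $D_i^\sigma$ is a left factor of $J^\sigma$,
$$|J^\sigma|\le C|D_i^\sigma|.\tag{3}$$

Fix $A$ and a reference pattern $\sigma^0$. The map $B\mapsto p=p^{\sigma^0}$ is linear with determinant one, so we can use $p$ in place of the biases. The difference $u=p^\sigma-p$ satisfies
$$u^{(1)}=0,\qquad u^{(s+1)}=A^{(s+1)}\sigma^{(s)}u^{(s)}+A^{(s+1)}(\sigma-\sigma^0)^{(s)}p^{(s)} .$$
Consequently, *$p^\sigma-p$ involves only those $p_i$ for which $\sigma_i\ne\sigma_i^0$*. At the output,
$$p^\sigma_{\rm out}=p_{\rm out}+\sum_i(\sigma_i-\sigma_i^0)\,\beta_i^\sigma\,p_i .\tag{4}$$

*Step 2: a path.*

Choose a ball in $X$, with center $x_0$, on which $f(x)=J^*x+p^*$ and $\mathrm{rank}\,J^*=r$. Let $\Lambda\ge1$ be a common Lipschitz constant of the $z_i$ for $|w|\le R$. There are points $\xi_1,\dots,\xi_G$, with $G\preceq1$, such that

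- every point of $\overline X$ is within $\eta/(4\Lambda)$ of some $\xi_g$;
- the ball of radius $\rho=c\eta$ around each $\xi_g$ lies in $X$;
- $|J(\xi_g-x_0)|\ge c\eta$ for each $g$ and each Jacobian $J$ that $f$ has on an open set.

To obtain them, shrink $X$ toward $x_0$ by a factor $1-c'\eta$, take a net, and move its points slightly. The last condition can be met because the finitely many $J$ are nonzero, so it excludes only finitely many thin slabs. Decrease $c$ so that $\rho\le\eta/(4\Lambda)$ and $\rho$ is less than the radius of the ball around $x_0$.

Let $\gamma:[0,2G]\to X$ go linearly from $x_0$ to each $\xi_g$ and back, taking unit time for each leg. For $|y|<\rho$, the path $\gamma_y=\gamma+y$ lies in $X$. Along it, each unit of $\mathcal S$ takes a value at least $\eta/2$ and a value at most $-\eta/2$. Also, $f\circ\gamma_y$ has speed at least $c\eta$ almost everywhere, since the closures of the open affine regions of $f$ cover $X$.

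Let $w\in E$. Some pattern $\sigma^0$ occurs at $x_0+y$ for a fixed positive fraction of the $y$ with $|y|<\rho$. The mean square of an affine function on a fixed fraction of a ball controls its size on the whole ball. Hence
$$|J^{\sigma^0}-J^*|\preceq\varepsilon,\qquad|p_{\rm out}-p^*|\preceq\varepsilon .\tag{5}$$
By Fubini's theorem and Markov's inequality, at least half of those $y$ also satisfy
$$\int_0^{2G}|(f_w-f)(\gamma_y(t))|^2\,dt\preceq\varepsilon^2 .\tag{6}$$
We apply Fubini's theorem again, in $(w,y)$. It now suffices to fix $y$ and $\sigma^0$, and to bound uniformly the volume of those $w\in E$ that have pattern $\sigma^0$ at $\gamma_y(0)$ and satisfy (5) and (6).

*Step 3: first switches.*

For such a $w$, cut $[0,2G]$ into $\preceq1$ open intervals on each of which the pattern is constant and $\gamma_y$ and $f\circ\gamma_y$ are affine. Call an interval *long* if its length is at least $\delta$. The other intervals have total length $\preceq\delta$. Each unit of $\mathcal S$ keeps each sign for a time at least $c\eta$. It is therefore active on some long interval and inactive on another.

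Assign each unit of $\mathcal S$ to the first long interval on which its state differs from $\sigma^0$. This partitions $\mathcal S$ into nonempty classes $C_1,\dots,C_u$, listed in order of time. Let $I_j$ be the interval of $C_j$, and let $\sigma^{j+}$ be the pattern on it. Let $\sigma^{j-}$ be the pattern on the preceding long interval, or $\sigma^0$ if there is none. Then
$$\sigma^{j-}=\sigma^0\text{ on }C_j\cup\dots\cup C_u,\qquad\sigma^{j+}=\sigma^0\text{ on }C_{j+1}\cup\dots\cup C_u,\tag{7}$$
while $\sigma^{j+}$ differs from $\sigma^0$ at every unit of $C_j$.

Choose $\tau_j\in\delta\mathbf Z\cap\overline{I_j}$ within $\delta$ of the left end of $I_j$, and put $x_j=\gamma_y(\tau_j)$. A unit of $C_j$ vanishes somewhere between the preceding long interval (or time $0$) and $I_j$. This gap has length $\preceq\delta$, so
$$|z_i^{\sigma^{j-}}(x_j)|\preceq\delta\qquad(i\in C_j).\tag{8}$$

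The error in (6) is affine on $I_j$. Its size there is thus $\preceq\varepsilon\delta^{-1/2}=\delta^2$, and its slope is $\preceq\varepsilon\delta^{-3/2}=\delta$. Since $f\circ\gamma_y$ has speed at least $c\eta$, we get $|J^{\sigma^{j+}}|\ge c\eta$. Pick one unit $i_j\in C_j$, and write $D_j,\beta_j$ for $D_{i_j}^{\sigma^{j+}},\beta_{i_j}^{\sigma^{j+}}$. Using (3), we have
$$|f^{\sigma^{j+}}(x_j)-f(x_j)|\preceq\delta^2,\qquad|D_j|\ge c\eta .\tag{9}$$

*Step 4: integration over the biases.*

There are boundedly many choices of the classes and the patterns $\sigma^{j\pm}$, and there are $\preceq\delta^{-1}$ choices of each $\tau_j$. Fix all of these, and fix $A$.

Suppose that $p_{\rm out}$, the $p_i$ with $i\notin\mathcal S$, and the $p_i$ with $i\in C_1\cup\dots\cup C_{j-1}$ are given. By Step 1 and (7), the conditions (8) and (9) for $C_j$ involve no $p_i$ of a later class. Condition (8) confines each $p_i$, $i\in C_j$, to a given interval of length $\preceq\delta$. By (4), once the other coordinates of the class are given, (9) also confines $p_{i_j}$ to an interval of length $\preceq\delta^2/|\beta_j|$.

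Up to the factors hidden in $\preceq$, this class therefore contributes volume at most
$$\delta^{|C_j|-1}\min\Big(\delta,\frac{\delta^2}{|\beta_j|}\Big)\le\frac{2\,\delta^{|C_j|+1}}{|\beta_j|+\delta}.$$
Multiply these bounds, use (5) for $p_{\rm out}$, and sum over the $\tau_j$. The biases have volume at most
$$C\eta^{-a(m+1)}\,\varepsilon^M\delta^m\,F(A),\qquad F(A)=\prod_{j=1}^u\frac{\mathbf 1\{|D_j|\ge c\eta\}}{|\beta_j|+\delta}.\tag{10}$$

*Step 5: integration over the weights.*

If $i_j$ is in layer $s$, then $\beta_j=D_ja_{i_j}$, and $D_j$ depends only on $A^{(s+2)},\dots,A^{(L+1)}$. Integrate over the distinct columns $a_{i_j}$ in increasing order of layer. At its turn, each column occurs in just one remaining factor, whose integral is $\preceq|\log\delta|$. Thus, on any fixed bounded set,
$$\int F(A)\,dA\le C\eta^{-am}|\log\varepsilon|^m .\tag{11}$$

It remains to use the condition $|J^{\sigma^0}-J^*|\le\varepsilon'$ from (5), where $\varepsilon'\preceq\varepsilon$. For $P,Q$ near the identity, substitute $PA^{(L+1)}$ for $A^{(L+1)}$ and $A^{(1)}Q$ for $A^{(1)}$. This has bounded Jacobian. It sends $J^{\sigma^0}$ to $PJ^{\sigma^0}Q$, and it changes $|\beta_j|$ and $|D_j|$ by bounded factors. Now average over $(P,Q)$. Uniformly in $J$,
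$$\mathrm{Vol}\{(P,Q):|PJQ-J^*|\le\varepsilon'\}\le C\varepsilon'^{\,r(M+N-r)} .$$
Indeed, if this set contains $(P_0,Q_0)$, then all its points satisfy $|PP_0^{-1}J^*Q_0^{-1}Q-J^*|\le C\varepsilon'$. The map $(P,Q)\mapsto PJ^*Q$ has constant rank $r(M+N-r)$, which gives the bound.

So the condition on $J^{\sigma^0}$ multiplies (11) by $C\varepsilon'^{\,r(M+N-r)}$. Together with (10) and $\delta^m=\varepsilon^{2m/5}$, this proves the lemma.

(Q.E.D.)

**Theorem 1.** *At every true parameter $w^*$ of every ReLU network,*
$$\lambda(w^*)\ \ge\ \frac M2+\frac{r(M+N-r)}2+\frac{S(w^*)}5 .$$

(Proof)

For some $\eta>0$ we have $S_\eta(w)\ge S(w^*)$ on a neighborhood of $w^*$. Apply Lemma 4 with this $\eta$ and $m=S(w^*)$.

(Q.E.D.)

The first two terms are the coefficient of a linear network with a hidden layer of width $r$ [1, Theorem 4 and Remark 1]. Some hypothesis on flat regions is needed. If every unit of the last hidden layer is negative on $\overline X$, then the target is constant and the earlier units can switch at no cost.

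**Example 1.** Let $X=(-1,1)$ and $f(x)=x+x_+$. Use one hidden layer, with one always active unit and $m\ge1$ copies of $x_+$, each of output weight $1/m$. Near this parameter, up to a submersion,
$$f_w(x)=\alpha x+\alpha'+\sum_{i=1}^mu_i(x-t_i)_+ .$$
Require $|\alpha-1|$, $|\alpha'|$, $|\sum u_i-1|$ and $|\sum u_it_i|$ to be at most $\varepsilon$, and require $|t_i|\le\varepsilon^{2/3}$ for $i<m$. The error is then $O(\varepsilon^{2/3})$ on an interval of length $O(\varepsilon^{2/3})$, and $O(\varepsilon)$ elsewhere. So $K=O(\varepsilon^2)$ on a set of volume at least $c\varepsilon^{4+2(m-1)/3}$. This cubic behavior of duplicated units is known from the study of gradient descent [19]. We obtain
$$1+\frac m5\le\lambda(w^*)\le\frac{m+5}3 .$$
The constant in Theorem 1 therefore cannot exceed $1/3$. If the regions were held at their true positions, the coefficient would be $2$ for every $m$. A fixed segmentation of the input space thus misses an unbounded contribution.

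We now remove the margin from Lemma 4.

**Lemma 5.** *There is a constant $c_0>0$, depending only on $N$ and $M$, such that for every ReLU network, every $R$ and every $m\ge1$,*
$$\mathrm{Vol}\{|w|\le R:K(w)\le\varepsilon^2,\ S(w)\ge2m\}=O(\varepsilon^{c_0m}).$$

(Proof)

Put $c_0=1/(10a)$ and $\eta=\varepsilon^{c_0}$. By Lemma 4, the part where $S_\eta\ge m$ has volume $O(\varepsilon^{m/5})$.

On the other part, some $m$ units satisfy $|\sup_Xz_i|<\eta$ or $|\inf_Xz_i|<\eta$. Given the weights and the biases of earlier layers, the bias of each such unit lies in a set of length at most $4\eta$. This part has volume $O(\eta^m)$.

(Q.E.D.)

**Theorem 2.** *There is a constant $C_0$, depending only on $N$ and $M$, such that the following hold for every nowhere flat target $f$.*

1. *If $\lambda_L(f)<\infty$, then every ReLU network with $L$ hidden layers, all of width at least $C_0\lambda_L(f)$, has coefficient exactly $\lambda_L(f)$.*
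2. *If $L\ge C_0\lambda_\infty(f)^3$, then $\lambda_L(f)=\lambda_\infty(f)$.*

(Proof)

Let $\mathcal N$ be a ReLU network with $L$ hidden layers and finite coefficient $\lambda$. By Theorem 1, $\lambda\ge1$. Let $m$ be the least integer with $c_0m>2\lambda$.

Suppose that $S(w)<2m$. Delete the units that are nonpositive on $X$, and declare linear the remaining units that are nonnegative on $X$. The function $f_w$ does not change. For small $K(w)$ no layer becomes empty, because $f$ is not constant. Lemma 5 gives
$$V_{\mathcal N}(R,\varepsilon)\le C\varepsilon^{c_0m}+C\sum_{\mathcal N'}V_{\mathcal N'}(R,\varepsilon),$$
where the sum runs over a fixed finite family of mixed networks with fewer than $2m$ ReLU units. By (1), one of them has $\lambda(\mathcal N')\le\lambda$.

Apply Lemma 2 to $\mathcal N'$ from the first layer onward. Afterwards, no layer has more linear units than the preceding layer has units. All widths are therefore at most $H=N+2m$, and the width is nonincreasing along every run of layers without ReLU units.

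There are at most $2m$ such runs, and each consists of at most $H$ stretches of constant width. Lemma 3 shortens each stretch to at most $H+1$ layers. We obtain a mixed network with coefficient at most $\lambda$, width at most $H=O(\lambda)$, and depth at most
$$\min\{L,\ 2m+2mH(H+1)\}=\min\{L,\ O(\lambda^3)\}.$$
The implied constants depend only on $N$ and $M$. By Lemma 1, every ReLU network at least this wide and this deep has coefficient at most $\lambda$.

Choosing $\mathcal N$ with $\lambda$ arbitrarily close to $\lambda_L(f)$ proves the first assertion. Choosing it, of any depth, with $\lambda$ arbitrarily close to $\lambda_\infty(f)$ proves the second.

(Q.E.D.)

The volume estimate also describes the parameters selected by Bayesian learning.

**Theorem 3.** *Let the prior have a bounded density with compact support. Suppose that it gives mass at least $c\varepsilon^d$ to $\{K\le\varepsilon^2\}$ for small $\varepsilon$. Then the posterior probability of*
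$$S(w)\ge2\lceil(d+1)/c_0\rceil$$
*tends to zero in probability as $n\to\infty$.*

Take any network with $d$ parameters that computes $f$, and enlarge it as in Lemma 1. The mass condition holds with this same $d$ if $\varphi$ is continuous and positive at the parameter constructed there. The bound on $S(w)$ is then independent of the size of the enlarged network.

(Proof)

We use the usual comparison of prior masses [6]. Let $R_n(w)$ be the likelihood ratio of $w$ to the truth. On the support of $\varphi$, the log likelihood ratio of one sample has mean $-K(w)$ and second moment at most $CK(w)$. Hence $E|\log R_n(w)|$ is bounded on $\{K\le1/n\}$. Jensen's inequality on this set gives
$$\int R_n\varphi\,dw\ge n^{-d/2}e^{-O_p(1)} .$$

Put $\varepsilon_n=n^{-1/2}\log n$. We have $E[R_n(w)]=1$. By Lemma 5 and Markov's inequality, the integral of $R_n\varphi$ over the part of the stated event where $K\le\varepsilon_n^2$ is $O_p(\varepsilon_n^{d+1})=o_p(n^{-d/2})$.

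Where $K>\varepsilon_n^2$,
$$E[R_n(w)^{1/2}]=\Big(\int e^{-|f_w-f|^2/8}q\,dx\Big)^n\le e^{-c(\log n)^2}.$$
This part of the support has a $1/n$-net of polynomial size, and $\log R_n$ has Lipschitz constant $O_p(n)$. A union bound shows that the supremum of $R_n$ there is $O_p(e^{-c(\log n)^2})$. Dividing by the lower bound above completes the proof.

(Q.E.D.)

## 6 Targets with finitely many digits

We now determine how fast $\lambda_L$ decreases before it saturates.

**Definition 3.** A *circuit* of depth $L$ is a collection of ReLU units in $L$ ordered layers, some of which may be empty. Each unit receives an affine function of the input and of all units in earlier layers. The outputs are affine functions of the input and all units. Let $\nu_L(f)$ be the least number of units in a circuit of depth $L$ that computes $f$ on $X$. Let $\nu(f)=\min_L\nu_L(f)$.

A unit that does not switch is either zero or equal to its preactivation, and can be eliminated. So a true parameter $w^*$ yields a circuit for $f$ with $S(w^*)$ units. Theorem 1 gives
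$$\lambda_L(f)\ge\nu_L(f)/5 .\tag{12}$$

**Lemma 6.** *Let $g_\Theta$ be the composition of two circuits of depths $L_1,L_2$, where $\Theta$ lists all their coefficients. Fix $\Theta^*$ and $d$ of its coordinates. Suppose that $g_\Theta=f$ on $X$ for every $\Theta$ near $\Theta^*$ that agrees with $\Theta^*$ in these coordinates. Then $\lambda_{L_1+L_2+1}(f)\le d/2$.*

(Proof)

Turn each circuit into a mixed network by adding, to every layer, linear units that copy the entire preceding layer. Join the two networks by a linear layer holding the outputs of the first.

Near the resulting parameter, the copying matrices stay invertible. Each layer then carries an invertible affine image of the input of its circuit and of the ReLU units so far. This affine map depends only on the copying parameters. When those are fixed, the other parameters correspond to $\Theta$ by a linear isomorphism. Thus $f_w=g_{\Theta(w)}$ for a submersion $\Theta(w)$.

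The function $g_\Theta$ is locally Lipschitz in $\Theta$, uniformly on $X$. So $K=O(\varepsilon^2)$ when the $d$ coordinates are within $\varepsilon$ of their values. The mixed network therefore has coefficient at most $d/2$, and Lemma 1 applies.

(Q.E.D.)

For the rest of this section, $X=(0,1)^N$ and $M=1$. Constants depend only on $N$ unless stated otherwise. Let
$$\psi(y)=\big(1-\max(0,y_1,\dots,y_N)+\min(0,y_1,\dots,y_N)\big)_+$$
be the hat function of the Kuhn triangulation of $\mathbf Z^N$. It satisfies $\psi(y)\le(1-|y|_\infty)_+$.

**Definition 4.** A *$b$-bit target* is a piecewise linear interpolant
$$f(x)=2^{-b}\sum_{v\in\{0,\dots,2^b\}^N}c_v\,\psi(2^bx-v),\qquad c_v\in\{0,\dots,2^b-1\}.$$
Let $k=(2^b+1)^N$ be the number of grid points, and let $\mathcal F_b$ be the set of nowhere flat $b$-bit targets.

Every simplex of the triangulation has an edge parallel to an axis. Choosing $c_v\equiv\sum_iv_i\pmod2$ therefore shows that
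$$\mathrm{Card}(\mathcal F_b)\ge2^{(b-1)k}.\tag{13}$$

We use two standard constructions [3, 4], with an integer parameter $1\le g\le b$.

*Bit extraction.* The bits of an integer $u\in[0,2^h)$ are computed in depth $\lceil h/g\rceil$ with $O(2^g)$ units per layer. For integers, $\mathbf 1\{u\ge j\}=(u-j+1)_+-(u-j)_+$. The leading $g$ bits are linear combinations of fewer than $2^g$ such indicators. Subtract their contribution and repeat.

*Folding.* The function $\Delta(u)=\mathrm{dist}(u,4\mathbf Z)$ is computed on $[-4,2^b+4]$ in depth $O(b/g)$ with $O(2^g)$ units per layer. Apply the maps $u\mapsto\mathrm{dist}(u,2^j\mathbf Z)$, with $j$ decreasing from $b+2$ to $2$ in steps of at most $g$. Each preserves $\Delta$, and has $O(2^g)$ breakpoints on the range of its input.

A circuit with $\nu$ units may have about $\nu^2$ weights. In the next lemma almost none of them needs to be exact, because the circuit is used only to produce bits. The division of the hat functions into residue classes follows Yarotsky [20].

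**Lemma 7.** *Let $f\in\mathcal F_b$. Suppose that a circuit $\Gamma$, with $\nu$ units and depth $L'$, satisfies $\Gamma(v)=c_v$ at all grid points. Then*
$$\lambda_L(f)\le C(\nu+4^gb^2)\qquad\text{for }L\ge L'+Cb/g .$$

(Proof)

Put $y=2^bx$. For $e\in\{0,1,2,3\}^N$, define $\zeta_e(y)\in\mathbf R^N$ by $\zeta_{e,i}=\Delta(y_i-e_i+1)-1$. If $v\equiv e\pmod4$ and $|y-v|_\infty\le1$, then $\zeta_e(y)=y-v$. It follows that
$$\Psi_e(y):=\sum_{v\equiv e}\psi(y-v)=\min\Big\{\psi(\zeta_e(y)),\ \big(1-\max_i\Delta(y_i-e_i)\big)_+\Big\}.$$

The first circuit computes $\Gamma(y-\zeta_e(y))$ for each $e$, and applies bit extraction to it. Call the results $a_{e,0},\dots,a_{e,b-1}$. The circuit outputs these numbers and a copy of $x$. It has $O(\nu+2^gb)$ units and depth $L'+O(b/g)$. Wherever $\psi(y-v)>0$ with $v\equiv e$, the number $a_{e,j}$ is the $j$th bit of $c_v$.

The second circuit computes the $\Psi_e$ from the copy of $x$, and outputs
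$$2^{-b}\sum_e\sum_{j=0}^{b-1}2^j\big(\Psi_e-(2-4a_{e,j})_+\big)_+ .$$
It has $O(b)$ inputs, $O(2^gb)$ units and depth $O(b/g)$.

Fix all coefficients of the second circuit, and the coefficients of the $N$ outputs of the first circuit that copy $x$. These are $O(\nu+4^gb^2)$ coordinates. A sufficiently small change in the other coefficients changes each $a_{e,j}$ by less than $1/4$, uniformly on $X$.

Where $\Psi_e=0$, the bracket is zero. Where $0<\Psi_e\le1$, it equals $\Psi_e$ if the bit is $1$, and zero if the bit is $0$. The output is thus still exactly $f$, and Lemma 6 applies.

(Q.E.D.)

**Theorem 4.** *For every $f\in\mathcal F_b$,*
$$\frac{\nu(f)}5\le\lambda_\infty(f)\le C\big(\nu(f)+b^2\big).$$

(Proof)

A circuit for $f$ gives the grid values after rescaling, by continuity also on the boundary. Apply (12), and Lemma 7 with $g=1$.

(Q.E.D.)

**Theorem 5.** *Fix $0<\alpha<1/3$. There are positive constants $c,C,L_0,b_0$, depending only on $N$ and $\alpha$, with the following property. For $b\ge b_0$, all but a fraction $2^{-kb/4}$ of the targets $f\in\mathcal F_b$ satisfy*
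$$c\sqrt{k/L}\le\lambda_L(f)\le C\sqrt{k/L}\qquad\text{for all }L_0\le L\le k^\alpha,$$
$$c\,(kb)^{1/3}\le\lambda_L(f)\le C\,(kb)^{1/3}\qquad\text{for all }L\ge(kb)^{1/3}.$$
*The upper bounds hold for every $f\in\mathcal F_b$. Outside the exceptional set, both lower bounds hold for every $L\ge1$.*

(Proof)

*Upper bounds.* We store several values in each weight, as in [3, 15]. Choose powers of two $\ell\le k$ and $m$ with $k\le m^2\ell\le4k$. The grid point $v$ has the affine index $\sum_iv_i(2^b+1)^{i-1}\in[0,k)$. Bit extraction splits this index into three integers $i,j\in[0,m)$ and $t\in[0,\ell)$. Let $W_{ij}$ be the integer whose $\ell$ digits in base $2^b$ are the values $c_v$ with first two indices $i,j$. Unused digits are zero.

Any function of the integer $i\in[0,m)$ is an affine combination of the $m$ units $(i-i')_+$, $0\le i'<m$. These units therefore provide all of $W_{i0},\dots,W_{i,m-1}$. For a large constant $U$,
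$$W_{ij}=\sum_{j'}\big(W_{ij'}-U|j-j'|\big)_+ ,$$
which takes $2m$ further units. Extract the $\ell b$ bits of $W_{ij}$, and select its $t$th digit by the same formula.

This circuit computes $c_v$ with $O(m+2^g\ell b/g)$ units in depth $O(\ell b/g)$. By Lemma 7,
$$\lambda_L(f)\le C\Big(\sqrt{k/\ell}+\frac{2^g\ell b}g+4^gb^2\Big)\qquad\text{for }L\ge C\ell b/g .\tag{14}$$

For $L_0\le L\le k^\alpha$, put $\theta=\min(1/3-\alpha,\,1/7)$ and $g=\lfloor\theta b\rfloor$. Take $\ell$ comparable to a small multiple of $L$. Since $2^g\le k^\theta$, the last two terms of (14) are $O(k^{1/3})$. Also $k^{1/3}\le\sqrt{k/L}$. This gives the first upper bound.

For the second, take $g=1$, and take $\ell$ comparable to a small multiple of $(kb)^{1/3}/b$.

*Lower bounds.* We count circuits by the method of [3, 7]. We use the following consequence of Warren's theorem [7]: $P\ge1$ real polynomials in $W$ variables, of degree at most $E\ge1$, take at most $(8eEP)^W$ sign vectors in $\{-,0,+\}^P$.

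All circuits with at most $\nu$ units, $\nu\ge1$, belong to one family with $W=O(\nu^2)$ coefficients. Fix a grid point and a pattern. The preactivations, and the differences between the output and its $2^b$ allowed values, are then polynomials of degree at most $\nu+1$ in the coefficients. The signs of these $k2^\nu(\nu+2^b)$ polynomials determine which $b$-bit target, if any, matches the circuit on the grid. Hence
$$\log\mathrm{Card}\{f\in\mathcal F_b:\nu(f)\le\nu\}\le C\nu^2(\nu+b).\tag{15}$$

For depth $L$ and $\nu\le k$, fix the sizes of the nonempty layers, in at most $2^\nu$ ways. Determine the signs one layer at a time. Once the earlier signs at all grid points are fixed, the next layer, or the output, involves at most $k(\nu+2^b)$ polynomials. Hence
$$\log\mathrm{Card}\{f\in\mathcal F_b:\nu_L(f)\le\nu\}\le C\nu^2Lb .\tag{16}$$

Let $c$ be small and $b$ large. By (15), at most $2^{kb/4}$ targets have $\nu(f)\le c(kb)^{1/3}$. By (16), for each $L\le c^2k$, at most $2^{kb/4}$ targets have $\nu_L(f)\le c\sqrt{k/L}$. For larger $L$ we have $c\sqrt{k/L}<1$, so the first exclusion suffices.

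By (13), the excluded fraction is at most $(k+1)2^{kb/4-(b-1)k}\le2^{-kb/4}$. For all other targets, (12) gives the lower bounds.

(Q.E.D.)

**Remark 1.** Finite precision is essential in Theorems 4 and 5. Let the $k$ grid values range over a real cube instead. For fixed $w$, the values with $K\le\varepsilon^2$ form a set of diameter $O(\varepsilon)$, since the hat functions are linearly independent. So for $c<k/2$, the integral of $K^{-c}$ over the values is bounded uniformly in $w$.

There are countably many architectures. By Fubini's theorem, almost every real choice of values therefore has $\lambda_\infty\ge k/2$. Yet for $N=1$, every such function is computed by two hidden layers of width $O(\sqrt k)$ [5, Theorem 3.1].

## 7 Softmax function

Let the network have $M+1$ outputs, followed by the Softmax function. The observation is either a class label with these probabilities, or the probability vector with Gaussian noise. Put $\Pi y=(y_2-y_1,\dots,y_{M+1}-y_1)$. For Gaussian noise, the reduction to these differences is Aoyagi's [1, Theorem 7].

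**Theorem 6.** *Theorems 1, 2, 4 and 5 hold for both Softmax models, with $f$ the vector of true logit differences.*

(Proof)

The Softmax function is $\Pi$ followed by a diffeomorphism of $\mathbf R^M$ onto the open simplex. For bounded $w$ and $x\in X$, its values stay in a compact subset of the open simplex. In both models, the average error is therefore bounded above and below by constant multiples of $\int|\Pi f_w-f|^2q\,dx$.

The function $\Pi f_w$ is a network with $M$ outputs and the same hidden units. Its parameter is a surjective linear function of $w$. The learning coefficients thus agree with those of the regression model.

(Q.E.D.)

## 8 Conclusion

For nowhere flat targets, depth acts on the learning coefficient of a ReLU network in two stages. It can first lower the coefficient by an unbounded factor, at the rate $L^{-1/2}$ for typical targets of finite precision. After polynomially many layers it has no further effect. This confirms the decrease proposed in [1] and locates its end. Both conclusions rest on the volume cost of moving activation boundaries.

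Several questions remain open. The best constant in Theorem 1 lies between $1/5$ and $1/3$. By Theorems 2 and 5, the depth needed for saturation lies, in the worst case, between $\lambda_\infty^{1-o(1)}$ and $O(\lambda_\infty^3)$. We have not proved saturation for targets with flat regions. Finally, our results concern exponents. The multiplicative constants in the volume estimates depend on the network, so the sample size at which these exponents become visible may be very large.
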